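# Between Lipschitz and Element-Wise Lipschitz: The Sample Complexity of Two-Layer Networks with Interacting Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer networks of width $T$ whose activation $\sigma:\mathbb R^T\to\mathbb R^T$ lets neurons interact:
$$\mathcal H^\sigma=\{x\mapsto\langle v,\sigma(Wx)\rangle:\ \|W-W^0\|_F\le R,\ \|v\|\le r\},\qquad \|x\|\le B.$$
Daniely and Granot showed that the sample complexity depends only logarithmically on $T$ when $\sigma$ is element-wise Lipschitz, and can be linear in $T$ when $\sigma$ is merely Lipschitz. We determine how far the element-wise assumption can be relaxed.

Suppose that each group of outputs of $\sigma$ is Lipschitz in its own, arbitrary, seminorm. For every such specification and small $\epsilon$, the worst-case sample complexity is
$$\tilde\Theta\left(\frac{B^2r^2\left(\kappa R^2+L^2\|W^0\|^2\right)}{\epsilon^2}\right).$$
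Here $L$ is the Euclidean Lipschitz constant and $\kappa\in[L^2,TL^2]$ is the value of a convex program. If neuron $l$ affects output $j$ with Lipschitz constant $\Lambda_{jl}$, then $\kappa$ is, within a factor $\pi/2$, the cube of the $\ell_3\to\ell_3$ norm of the matrix $(\Lambda_{jl}^{2/3})$. In particular, interactions that decay as $|j-l|^{-\alpha}$ are guaranteed to preserve the element-wise bound exactly when $\alpha\ge3/2$, although they are $O(1)$-Lipschitz for every $\alpha>1$.

Finally, we construct a $1$-Lipschitz activation that only reorders its input, for which the class shatters a constant fraction as many points as it has parameters. This answers a question of Daniely and Granot.

## 1 Introduction

Norm-based bounds aim to explain why wide networks generalize from fewer examples than they have parameters. For two layers and an element-wise Lipschitz activation, Vardi et al. (2022) gave such a bound in terms of the Frobenius norm of the weights. Daniely and Granot (2024) replaced this norm by the distance from initialization, and Lei and Xie (2026) obtained a sharper, data-dependent version.

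Daniely and Granot also showed that the element-wise assumption cannot simply be dropped. They built a Lipschitz activation whose class shatters $\Omega(T)$ points, and asked whether the number of parameters, $Td$ for inputs in $\mathbb R^d$, can be reached. Magen and Shamir (2023) studied the size-independent complexity of general Lipschitz activations. Schliserman and Koren (2024) shattered $\Omega(T/\epsilon^2)$ points with margin $\epsilon$, matching the upper bound of Maurer (2016). Their input dimension is as large as the number of points, so the parameter count is not reached. On the positive side, a single function that is Lipschitz in $\ell_\infty$ costs only logarithmic factors (Lei et al., 2019), and Foster and Rakhlin (2019) proved contraction inequalities for $\ell_p$-Lipschitz functions.

Pooling, group sorting and lateral normalization lie between the two classes of Daniely and Granot. Such activations have many outputs, each sensitive to the pre-activations in its own way, and all of them draw on one norm budget. We ask which patterns of sensitivity retain the guarantee of element-wise activations.

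Our main contribution is a lower bound for every pattern, together with an upper bound that matches it up to logarithmic factors. Both are governed by one number. Each output is assigned a Gaussian noise that it tolerates, and $\kappa$ is the smallest possible spectral norm of the sum of the inverse covariances.

We then show that the pattern must be fixed across inputs. An activation whose Jacobian is almost everywhere a permutation matrix can already shatter $\Omega(Td)$ points.

## 2 Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are in base $2$. The letter $c$ and the signs $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of logarithms of the width and the sample size. The vector $g$ is always a standard Gaussian.

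For a seminorm $N$ on $\mathbb R^p$ and a $p\times p$ matrix $A$, let
$$\ell_N(A)=\left(\mathbb E\,N(Ag)^2\right)^{1/2}.$$
This is a seminorm in $A$, and it depends only on $AA^\top$. Moreover,
$$\ell_N(AS)\le\ell_N(A)\|S\|,\qquad N(Au)\le\ell_N(A)\|u\|.\tag{1}$$
The first inequality holds because every matrix of norm at most $1$ is a convex combination of orthogonal matrices. The second is the case $S=uu^\top$.

### 2.2 The Two-Layer Model

We use the class $\mathcal H^\sigma$ of the abstract, with $W,W^0\in\mathbb R^{T\times d}$, on the ball of radius $B$ in $\mathbb R^d$.

A **profile** $\mathbf N$ is a partition of the outputs $[T]$ into nonempty groups $I_1,\dots,I_J$, together with seminorms $N_1,\dots,N_J$ on $\mathbb R^T$, not all zero. Write $\sigma_j(z)$ for the restriction of $\sigma(z)$ to $I_j$. The activation **obeys** $\mathbf N$ if $\sigma(0)=0$ and
$$\|\sigma_j(z)-\sigma_j(z')\|\le N_j(z-z')\qquad\text{for all }j,z,z'.$$
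Such an activation is Lipschitz with constant
$$L=\max_{\|z\|=1}\Big(\sum_jN_j(z)^2\Big)^{1/2}.$$
Element-wise activations correspond to singleton groups and $N_j(z)=L|z_j|$. General Lipschitz activations correspond to one group and $N_1(z)=L\|z\|$.

**Definition.** Let $\mathcal Q_j=\{Q\succ0:\ell_{N_j}(Q^{-1/2})\le1\}$. The **total precision** of the profile is
$$\kappa=\inf\Big\{\Big\|\sum_jQ_j\Big\|:\ Q_j\in\mathcal Q_j\Big\}.$$

Thus $\mathcal Q_j$ consists of the inverse covariances of the Gaussian noises that group $j$ tolerates. By (1), $N_j(z)^2\le z^\top Qz$ for every $Q\in\mathcal Q_j$, so $\kappa\ge L^2$. Taking multiples of the identity gives $\kappa\le\sum_j\mathbb E N_j(g)^2\le TL^2$.

### 2.3 Gaussian Tools

We use three classical results.

**Fact A** (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). *For a seminorm $N$ on $\mathbb R^p$ and $\delta>0$, the Euclidean unit ball has a $\delta$-net $\mathcal C$ with respect to $N$ such that $\log|\mathcal C|\lesssim(\mathbb E N(g))^2/\delta^2$.*

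**Fact B** ($K$-convexity; Pisier, 1989, Chapter 2). *Let $N$ be a norm on $\mathbb R^p$, and let $f:\mathbb R^p\to\mathbb R^p$ be measurable with $N(f)\le1$. Then $\ell_N\big(\mathbb E[f(g)g^\top]\big)\lesssim\log(2p)$.*

**Fact C** (Urysohn's inequality; see Pisier, 1989, Chapter 1). *Let $D\subset\mathbb R^k$ be a symmetric convex body, and let $w(D)=\mathbb E\max_{z\in D}\langle g,z\rangle$. The volume of $D$ is at most that of a Euclidean ball of radius $w(D)/\mathbb E\|g\|$.*

The unit ball has volume at most $(2\pi e/k)^{k/2}$, the Gaussian density is at most $(2\pi)^{-k/2}$, and $\mathbb E\|g\|\ge\sqrt{2k/\pi}$. Fact C therefore gives
$$\Pr(g\in D)\le\left(3w(D)/k\right)^k.\tag{2}$$

### 2.4 Rademacher Complexity and Shattering

For independent uniform signs $s_i$, let
$$\mathfrak R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_is_ih(x_i).$$
By sample complexity we mean the sample size from which on $\mathfrak R_m\le\epsilon$. This controls uniform convergence for bounded Lipschitz losses.

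The class **shatters** $x_1,\dots,x_m$ **with margin** $\epsilon$ if there is $b\in\mathbb R$ such that, for every $y\in\{\pm1\}^m$, some $h\in\mathcal H$ satisfies $y_i(h(x_i)-b)\ge\epsilon$ for all $i$. If $\sigma(0)=0$ and $\mathcal H^\sigma$ shatters $m_0$ points with margin $\epsilon$, then
$$\mathfrak R_m(\mathcal H^\sigma)\ge\frac\epsilon2\sqrt{m_0/m}\qquad\text{for all }m\ge m_0.\tag{3}$$
To see this, repeat each point $\lfloor m/m_0\rfloor$ times and fill the rest of the sample with zeros. Label each point by the majority of its signs, and use Khintchine's inequality $\mathbb E|s_1+\dots+s_p|\ge\sqrt{p/2}$.

## 3 Results and Contributions

We begin with the upper bound.

**Theorem 1.** *If $\sigma$ obeys $\mathbf N$, then for all $W^0$, $d$ and $m$,*
$$\mathfrak R_m(\mathcal H^\sigma)\lesssim\frac{Br}{\sqrt m}\left(L\|W^0\|+R\sqrt{\kappa\left(\log(2T)+\log^3(2m)\right)}\right).$$

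Our main result is that there is no profile for which $\kappa$ can be substantially reduced.

**Theorem 2.** *Let $W^0=0$. For every profile $\mathbf N$ there is $k\in[T]$ with the following property. For all integers $n\ge\log(2T)$ and $d\ge2n$, and all $B,R,r>0$, there is an activation $\sigma$ obeying $\mathbf N$ such that $\mathcal H^\sigma$ shatters $kn$ points with margin*
$$\frac{c\,BRr}{\log^3(2T)}\sqrt{\frac{\kappa}{kn}}.$$

**Corollary 3.** *Let $d\ge2\lceil\log(2T)\rceil$ and $m\ge T\lceil\log(2T)\rceil$. Taking the supremum over all $\sigma$ obeying $\mathbf N$ and all $\|W^0\|\le R_0$,*
$$\sup\mathfrak R_m(\mathcal H^\sigma)=\tilde\Theta\left(\frac{Br\,(\sqrt\kappa R+LR_0)}{\sqrt m}\right).$$

We make two remarks. First, some condition on $m$ is needed. When $W^0=0$ we always have $\mathfrak R_m\le LBRr$, whereas $\kappa$ can equal $TL^2$.

Second, $\kappa$ is easy to compute when the seminorms depend on disjoint blocks of coordinates. In that case
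$$\kappa=\max_j\mathbb E N_j(g)^2.$$
Indeed, (1) gives $\mathbb EN_j(g)^2\le\|Q\|$ for every $Q\in\mathcal Q_j$. Conversely, take $Q_j$ to be $\mathbb EN_j(g)^2$ times the projection onto block $j$, plus an arbitrarily small multiple of $I$. Hence $\kappa=L^2$ for element-wise activations and $\kappa=TL^2$ for general Lipschitz ones. Blocks of size $b$ give $\kappa=b$ if they are $1$-Lipschitz in $\ell_2$. They give $\kappa\asymp\log(2b)$ if they are $1$-Lipschitz in $\ell_\infty$, as max-pooling is.

Overlapping sensitivities are more interesting. We say that $\sigma$, with $\sigma(0)=0$, has **influences at most** $\Lambda\in\mathbb R_{\ge0}^{T\times T}$ if changing input $l$ by $t$ moves output $j$ by at most $\Lambda_{jl}|t|$. This is the profile with singleton groups and $N_j(z)=\sum_l\Lambda_{jl}|z_l|$.

**Theorem 4.** *Let $M_{jl}=\Lambda_{jl}^{2/3}$ and $\|M\|_{3\to3}=\max_{\|u\|_3=1}\|Mu\|_3$. The profile defined by $\Lambda$ satisfies*
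$$\frac2\pi\|M\|_{3\to3}^3\le\kappa\le\|M\|_{3\to3}^3.$$

The Lipschitz constant of this profile is the $\ell_2$ operator norm of $\Lambda$, so the Lipschitz constant and the sample complexity are governed by different norms. The exponent $2/3$ also appears in the upper bounds of Bartlett et al. (2017) and Foster and Rakhlin (2019), where it comes from dividing an error budget. Here it is necessary for every matrix $\Lambda$.

**Corollary 5.** *Place the neurons on a cycle, fix $\alpha>1$, and let $\Lambda_{jl}=(1+\operatorname{dist}(j,l))^{-\alpha}$. With constants depending on $\alpha$, we have $L\asymp1$ and*
$$\kappa\asymp\begin{cases}1&\alpha>3/2,\\ \log^3(2T)&\alpha=3/2,\\ T^{3-2\alpha}&\alpha<3/2.\end{cases}$$
*Moreover, if $\alpha<3/2$, $W^0=0$ and $d,m\ge2\lceil\log(2T)\rceil$, then over activations with influences at most $\Lambda$,*
$$\sup_\sigma\mathfrak R_m(\mathcal H^\sigma)=\tilde\Theta\left(\frac{BRr\,\min(T,m)^{3/2-\alpha}}{\sqrt m}\right).$$

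For $\alpha<3/2$, the worst-case rate of a network wider than its sample is thus $m^{1-\alpha}$ in place of $m^{-1/2}$. The loss is collective: each output taken alone has total precision $\mathbb EN_j(g)^2=O(1)$.

Daniely and Granot remark that a fixed permutation of an element-wise activation should be harmless. Our last result shows that letting the permutation depend on the input gives essentially the worst case among all Lipschitz activations.

**Theorem 6.** *Let $W^0=0$ and $6000\le T\le e^{d/16}$. There is $\sigma:\mathbb R^T\to\mathbb R^T$ such that:*

1. *For every $z$, the vector $\sigma(z)$ is a reordering of $z$.*
2. *$\sigma$ is $1$-Lipschitz in every $\ell_p$ norm, $1\le p\le\infty$.*
3. *For all $B,R,r>0$, the class $\mathcal H^\sigma$ shatters $\lfloor T/6000\rfloor\lfloor d/2\rfloor$ points with margin $BRr/(32\sqrt d)$.*

With the activation $32\sigma$, $B=r=1$ and $R=\sqrt d$, the margin is $1$. These values are within those of Daniely and Granot's lower bound, and the number of points rises from $\Omega(T)$ to $\Omega(Td)$, with no logarithmic loss.

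## 4 Proof of Theorem 1

As in Daniely and Granot (2024), we use a separate chain of approximations for each part of the hidden layer. Group $j$ approximates $W$ in the geometry given by $Q_j$. The use of noise tolerance to shorten descriptions is familiar from PAC-Bayes analysis (Neyshabur et al., 2018).

By rescaling, assume $B=r=1$. Fix $x_1,\dots,x_m$. Choose $Q_j\in\mathcal Q_j$ with $\|\sum_jQ_j\|\le2\kappa$, and put $a=R\sqrt{2\kappa}$.

**Nets.** On $T\times d$ matrices define the seminorm
$$\nu_j(X)=\max_iN_j(Q_j^{-1/2}Xx_i).$$
By (1), $\nu_j(X)\le\|X\|_F$. For a standard Gaussian matrix $G$, each of the $m$ terms in $\nu_j(G)$ is a $1$-Lipschitz function of $G$ with mean at most $1$. Gaussian concentration gives $\mathbb E\nu_j(G)\lesssim\sqrt{\log(2m)}$. By Fact A, the Frobenius unit ball has $2^{-t}$-nets $\mathcal C_{j,t}$ with respect to $\nu_j$ such that
$$\log|\mathcal C_{j,t}|\lesssim4^t\log(2m),\qquad\mathcal C_{j,0}=\{0\}.$$

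**Approximations.** Given $W$, let $\Delta=W-W^0$. Then $\sum_j\|Q_j^{1/2}\Delta\|_F^2\le a^2$. Round $\|Q_j^{1/2}\Delta\|_F$ up to a positive integer multiple $a_j$ of $a/\sqrt T$. Each $a_j$ has at most $T$ possible values, and $\sum_ja_j^2\le4a^2$ because $J\le T$.

Choose $X_{j,t}\in\mathcal C_{j,t}$ within $\nu_j$-distance $2^{-t}$ of $Q_j^{1/2}\Delta/a_j$, and set
$$W_{j,t}=W^0+a_jQ_j^{-1/2}X_{j,t}.$$
Then $N_j((W-W_{j,t})x_i)\le a_j2^{-t}$ for every $i$. Define $T\times m$ matrices by
$$F(o,i)=\sigma(Wx_i)_o,\qquad F_t(o,i)=\sigma(W_{j,t}x_i)_o\quad\text{for }o\in I_j.$$
Since $\sigma$ obeys the profile,
$$\|F-F_t\|_F\le2a\sqrt m\,2^{-t},\qquad\|F_t-F_{t-1}\|_F\le6a\sqrt m\,2^{-t}.$$

**Summing the chain.** After maximizing over $v$, it remains to bound $\frac1m\mathbb E\sup_W\|Fs\|$.

A row of $F_t-F_{t-1}$ is determined by its index, the value $a_j$, and two net points. It therefore belongs to a set $\mathcal G_t\subset\mathbb R^m$, independent of $W$, with
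$$\log|\mathcal G_t|\lesssim\log(2T)+4^t\log(2m).$$
Let $Z_t$ be the maximum of $|\langle f,s\rangle|/\|f\|$ over nonzero $f\in\mathcal G_t$, or $0$ if there is none. The sub-Gaussian maximal inequality gives
$$\mathbb EZ_t\lesssim\sqrt{\log(2T)}+2^t\sqrt{\log(2m)}.$$
Summing squares over the rows gives $\|(F_t-F_{t-1})s\|\le Z_t\|F_t-F_{t-1}\|_F$.

The matrix $F_0$ does not depend on $W$, and $\mathbb E\|F_0s\|\le\|F_0\|_F\le L\|W^0\|\sqrt m$. For $t^*=\lceil\frac12\log(2m)\rceil$ we have $\|(F-F_{t^*})s\|\le2a\sqrt m$. Hence
$$\mathbb E\sup_W\|Fs\|\le\sqrt m\left(L\|W^0\|+2a+6a\sum_{t=1}^{t^*}2^{-t}\mathbb EZ_t\right).$$
The sum is $\lesssim\sqrt{\log(2T)}+\log^{3/2}(2m)$, which proves the theorem. ∎

## 5 Proof of Theorem 2

Daniely and Granot obtain their lower bound by choosing well-separated pre-activations at random and prescribing the activation on them. We need one set of pre-activations that is separated in many unrelated seminorms at once, by amounts that together account for $\kappa$.

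Lemma 7 finds a suitable Gaussian distribution by duality. Lemma 8 shows that this distribution rarely falls in a small ball of any of the seminorms. Lemma 9 samples the points.

**Lemma 7.** *There is $U\succ0$ with $\|U\|_F=1$ such that the numbers $\gamma_j^2=\inf_{Q\in\mathcal Q_j}\operatorname{tr}(QU^2)$ satisfy $\sum_j\gamma_j^2\ge\kappa/2$.*

**Proof.** We first show that $\mathcal Q_j$ is convex. Let $Q=\theta_1Q_1+\theta_2Q_2$ be a convex combination of two of its members. For $i=1,2$ put
$$P_i=Q^{-1/2}Q_iQ^{-1/2},\qquad A_i=Q^{-1/2}P_i^{-1/2}.$$
Then $A_iA_i^\top=Q_i^{-1}$, so $\ell_{N_j}(A_i)\le1$. We have $\theta_1P_1+\theta_2P_2=I$, and $t^{-1/2}\ge(3-t)/2$ for $t>0$. Therefore
$$S:=\theta_1P_1^{-1/2}+\theta_2P_2^{-1/2}\succeq I.$$
Since $Q^{-1/2}=(\theta_1A_1+\theta_2A_2)S^{-1}$, inequality (1) gives $Q\in\mathcal Q_j$.

In the space of symmetric matrices, the convex set $\mathcal Q=\mathcal Q_1+\dots+\mathcal Q_J$ is disjoint from the open convex set $\{X:X\prec\kappa I\}$. So there is a symmetric $Y\ne0$ with $\operatorname{tr}(QY)\ge\operatorname{tr}(XY)$ for all $Q\in\mathcal Q$ and $X\prec\kappa I$.

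The right side is bounded above only if $Y\succeq0$. Normalize $\operatorname{tr}Y=1$ and let $X\to\kappa I$. This gives $\operatorname{tr}(QY)\ge\kappa$ for all $Q\in\mathcal Q$. Now take $U^2=(Y+I/T)/2$. ∎

The next proof combines a variational argument with $K$-convexity, following the method of Lewis and of Figiel and Tomczak-Jaegermann (see Pisier, 1989, Chapter 3). Related links between small-ball probabilities and linear approximation of Gaussian vectors are due to Li and Linde (1999).

**Lemma 8.** *Let $N$ be a seminorm on $\mathbb R^p$ and let $\gamma>0$. Suppose that $\|A^{-1}\|_F\ge\gamma$ for every invertible $A$ with $\ell_N(A)\le1$. Then there is $k\in[p]$ such that, for all $\theta>0$,*
$$\Pr\left(N(g)\le\theta\cdot\frac{c\,\gamma}{\sqrt k\,\log^{5/2}(2p)}\right)\le\theta^k.$$

**Proof.** The hypothesis implies $N\ne0$. It passes to the orthogonal complement of the kernel of $N$, because a matrix on that complement can be extended by an arbitrarily large multiple of the identity on the kernel. The law of $N(g)$ is unchanged by this restriction. We may therefore assume that $N$ is a norm.

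The set $\{\ell_N\le1\}$ is now compact, so some invertible $A$ in it minimizes $\|A^{-1}\|_F$. Replacing $A$ by $(AA^\top)^{1/2}$, we may assume $A\succ0$. Increasing $\gamma$ only strengthens the conclusion, so we may also assume $\gamma=\|A^{-1}\|_F$.

If $\ell_N(X)\le1$, then $A+t(X-A)$ is feasible for small $t\ge0$. Thus
$$0\le\frac{d}{dt}\Big|_{t=0}\big\|(A+t(X-A))^{-1}\big\|_F^2=2\gamma^2-2\operatorname{tr}(A^{-3}X).$$
By homogeneity,
$$\operatorname{tr}(A^{-3}X)\le\gamma^2\ell_N(X)\qquad\text{for every matrix }X.\tag{4}$$

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $A^{-1}$. Since $\sum_i\mu_i^2=\gamma^2$ and $\sum_{i\le p}1/i\le\log(2p)$, some $k$ satisfies
$$k\mu_k^2\ge\gamma^2/\log(2p).$$
Let $P$ be the orthogonal projection onto the first $k$ eigenvectors, so that $\|PA^3\|=\mu_k^{-3}$. Let $D=\{Pz:N(z)\le1\}$, a symmetric convex body in the range of $P$.

Choose $f(g)$ measurably to maximize $\langle Pg,z\rangle$ over $N(z)\le1$, and put $X=\mathbb E[f(g)g^\top]$. By (4), (1) and Fact B,
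$$w(D)=\operatorname{tr}(XP)=\operatorname{tr}(A^{-3}\cdot XPA^3)\le\gamma^2\mu_k^{-3}\ell_N(X)\lesssim\frac{k^{3/2}\log^{5/2}(2p)}{\gamma}.$$
If $N(g)\le t$ then $Pg\in tD$. By (2), this has probability at most $(3t\,w(D)/k)^k$, and the lemma follows. ∎

**Lemma 9.** *There is $k\in[T]$ such that for every integer $n\ge\log(2T)$ one can find*

- *vectors $u_y\in\mathbb R^T$ with $\|u_y\|\le2$, indexed by $y\in\{\pm1\}^k$,*
- *a matrix $V\in\mathbb R^{T\times n}$ with $\|V\|_F\le2\sqrt n$, and points $q_1,\dots,q_k$ in the unit ball of $\mathbb R^n$,*
- *a vector $\delta\in\mathbb R^J_{\ge0}$ with $\|\delta\|^2\gtrsim\kappa/(k\log^6(2T))$,*

*for which the points $z(y,i)=u_y+Vq_i$ satisfy*
$$N_j\big(z(y,i)-z(y',i')\big)\ge\delta_j\qquad\text{for all }j\text{ and all }(y,i)\ne(y',i').$$

**Proof.** Take $U$ and $\gamma_j$ from Lemma 7. If $A$ is invertible and $\ell_{N_j}(UA)\le1$, then $Q=(UAA^\top U)^{-1}$ lies in $\mathcal Q_j$. Hence
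$$\|A^{-1}\|_F^2=\operatorname{tr}(QU^2)\ge\gamma_j^2.$$
Whenever $\gamma_j>0$, Lemma 8 therefore applies to $z\mapsto N_j(Uz)$ and gives an integer $k_j\in[T]$.

There are at most $\log(2T)$ powers of two in $[T]$. For one of them, $k$, the set $\mathcal J=\{j:\gamma_j>0,\ k\le k_j<2k\}$ satisfies $\sum_{j\in\mathcal J}\gamma_j^2\ge\kappa/(2\log(2T))$. For $j\in\mathcal J$ put
$$\tau_j=\frac{c\,\gamma_j}{\sqrt{2k}\,\log^{5/2}(2T)},$$
with $c$ as in Lemma 8. Then
$$\sum_{j\in\mathcal J}\tau_j^2\gtrsim\frac{\kappa}{k\log^6(2T)},\qquad\Pr\big(N_j(Ug)\le\tau_j/96\big)\le96^{-k}.\tag{5}$$

By a volume comparison, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^n$ has at least $2^n\ge k$ points. Choose the $q_i$ from it.

Draw the $u_y$ and $V$ independently, as follows. Each $u_y$ has the law of $Ug$ conditioned on $\|Ug\|\le2$. The matrix $V$ has the law of $UG$ conditioned on $\|UG\|_F\le2\sqrt n$, where $G$ is a standard Gaussian $T\times n$ matrix. By Markov's inequality, each conditioning event has probability at least $3/4$.

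Fix $(y,i)\ne(y',i')$. Without the conditioning, $z(y,i)-z(y',i')$ would have the law of $\beta Ug$, where
$$\beta^2=2\cdot\mathbf 1[y\ne y']+\|q_i-q_{i'}\|^2\ge1/4.$$
The difference involves at most three of the independent variables, so conditioning multiplies probabilities by at most $(4/3)^3<3$. By (5), for $j\in\mathcal J$, its $N_j$-seminorm is at most $\tau_j/192$ with probability at most $3\cdot96^{-k}$.

Call $j\in\mathcal J$ good if this happens for no pair. There are at most $(k2^k)^2\le16^k$ pairs, so $j$ is good with probability at least $1-3\cdot6^{-k}\ge1/2$. In some outcome, the good indices therefore carry at least half of $\sum_{j\in\mathcal J}\tau_j^2$. Fix such an outcome. Set $\delta_j=\tau_j/192$ for good $j$, and $\delta_j=0$ otherwise. ∎

It remains to realize these points as pre-activations. We encode the labels and the index of the example separately, as Magen and Shamir (2023) do. We use one column for each block of labels, as Schliserman and Koren (2024) do.

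**Proof of Theorem 2.** Take the objects of Lemma 9. By padding with zeros, assume $d=2n$. The points to be shattered are
$$x_{t,i}=\frac B{\sqrt2}(e_t,q_i),\qquad t\in[n],\ i\in[k].$$
Write a labeling as $(y^1,\dots,y^n)$ with $y^t\in\{\pm1\}^k$, and assign to it the matrix
$$W=\frac R{\sqrt{8n}}\big[\,u_{y^1}\ \cdots\ u_{y^n}\ \ V\,\big].$$
Then $\|W\|_F\le R$, and $Wx_{t,i}=\eta z(y^t,i)$ with $\eta=BR/(4\sqrt n)$.

Define
$$\phi_j(z)=\min_{(y,i):\,y_i=-1}N_j\big(z-\eta z(y,i)\big).$$
This function is $1$-Lipschitz with respect to $N_j$. In each group $I_j$, let one output be $\phi_j(z)-\phi_j(0)$ and let the others be zero. The resulting $\sigma$ obeys the profile and does not depend on the labeling.

Let $v$ have weight $r\delta_j/\|\delta\|$ on the chosen output of group $j$, and zero elsewhere. Up to an additive constant independent of $t$, $i$ and the labeling, the network's value at $x_{t,i}$ is
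$$\frac r{\|\delta\|}\sum_j\delta_j\,\phi_j\big(\eta z(y^t,i)\big).$$
This equals $0$ if $y^t_i=-1$. If $y^t_i=1$, Lemma 9 shows that it is at least $r\eta\|\delta\|$. The points are thus shattered with margin
$$\frac{r\eta\|\delta\|}2\gtrsim\frac{BRr}{\log^3(2T)}\sqrt{\frac\kappa{kn}}.\qquad∎$$

**Proof of Corollary 3.** The upper bound is Theorem 1. Theorem 2 with $n=\lceil\log(2T)\rceil$, together with (3), gives the term $\sqrt\kappa R$ of the lower bound.

For the other term, choose a unit vector $z_0$ with $\sum_jN_j(z_0)^2=L^2$. Let one output in group $j$ be $N_j(z)$, and let the others be zero. Take $W=W^0=R_0z_0e_1^\top$ and $x_i=Be_1$ for all $i$. Maximizing over $v$ gives
$$\mathfrak R_m\ge\frac{rLBR_0}m\,\mathbb E\Big|\sum_is_i\Big|\ge\frac{rLBR_0}{\sqrt{2m}}.\qquad∎$$

## 6 Proof of Theorem 4

Write $\rho=\|M\|_{3\to3}$. Since $M$ has nonnegative entries, this norm is attained at a nonnegative vector.

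**Lower bound.** Let $Q_j\in\mathcal Q_j$ and $q_{jl}=(Q_j)_{ll}$. By Cauchy–Schwarz, $(Q_j^{-1})_{ll}\ge1/q_{jl}$. Hence
$$1\ge\mathbb EN_j(Q_j^{-1/2}g)\ge\sqrt{2/\pi}\sum_l\Lambda_{jl}q_{jl}^{-1/2}.$$
For $u\ge0$, Hölder's inequality gives
$$(Mu)_j^3=\Big(\sum_l\big(\Lambda_{jl}q_{jl}^{-1/2}\big)^{2/3}\big(q_{jl}u_l^3\big)^{1/3}\Big)^3\le\frac\pi2\sum_lq_{jl}u_l^3.$$
Sum over $j$ and use $\sum_jq_{jl}\le\|\sum_jQ_j\|$. This yields $\rho^3\le\frac\pi2\kappa$.

**Upper bound.** Since $\kappa$ is monotone in $\Lambda$ and $\rho$ is continuous, we may assume that all entries of $\Lambda$ are positive. Let $u\ge0$ attain the norm. The differentiable function $x\mapsto\|Mx\|_3^3-\rho^3\|x\|_3^3$ has a maximum at $u$, so
$$\sum_jM_{jl}(Mu)_j^2=\rho^3u_l^2\qquad\text{for all }l.$$
In particular $u>0$. Let $Q_j$ be diagonal with entries $q_{jl}=M_{jl}(Mu)_j^2/u_l^2$. Then $\sum_jQ_j=\rho^3I$. By Minkowski's inequality,
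$$\ell_{N_j}(Q_j^{-1/2})\le\sum_l\Lambda_{jl}q_{jl}^{-1/2}=\sum_l\frac{M_{jl}u_l}{(Mu)_j}=1.$$
Thus $Q_j\in\mathcal Q_j$, and $\kappa\le\rho^3$. ∎

**Proof of Corollary 5.** If all row and column sums of a nonnegative matrix are equal, their common value is its operator norm on every $\ell_p$. So $L\asymp\sum_{i\le T}i^{-\alpha}\asymp1$, and Theorem 4 gives
$$\kappa\asymp\Big(\sum_{i\le T}i^{-2\alpha/3}\Big)^3.$$
This is the first claim.

Now let $\alpha<3/2$. For $m\ge T$, the upper bound is Theorem 1. For $m<T$, define $\sigma'_j(z)$ by setting to zero the coordinates of $z$ at distance more than $m$ from $j$, and then applying $\sigma_j$. The truncated influence matrix has total precision $\lesssim m^{3-2\alpha}$. The discarded part has spectral norm $\lesssim m^{1-\alpha}$, so
$$\|\sigma(z)-\sigma'(z)\|\lesssim m^{1-\alpha}\|z\|.$$
Theorem 1 applied to $\sigma'$ now gives $\mathfrak R_m(\mathcal H^\sigma)=\tilde O(BRr\,m^{1-\alpha})$.

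For the lower bound, use only
$$T'=\min\big(T,\lfloor m/\lceil\log(2T)\rceil\rfloor\big)$$
consecutive neurons. On them, $\Lambda$ dominates the constant matrix with entries $(T')^{-\alpha}$. By Theorem 4, that matrix has total precision $\gtrsim(T')^{3-2\alpha}$. Apply Corollary 3 at width $T'$. ∎

## 7 Proof of Theorem 6

We first show that a continuous reordering can evaluate any set function with increments $0$ and $1$. The sum of the first $p$ outputs below is the Lovász extension of that function.

**Lemma 10.** *Let $F:2^{[T]}\to\mathbb Z$ satisfy $F(\emptyset)=0$ and $F(S\cup\{l\})-F(S)\in\{0,1\}$ for all $S,l$. Put $p=F([T])$. There is $\sigma$ with properties 1 and 2 of Theorem 6 such that, whenever $z$ equals $\eta>0$ on $S$ and $-\eta$ off $S$,*
$$\sum_{j\le p}\sigma(z)_j=\eta\,(2F(S)-p).$$

**Proof.** Let $\bar F(S)=|S|-F(S)$. It also has increments $0$ and $1$. Define
$$\sigma(z)_j=\max_{S:F(S)\ge j}\ \min_{l\in S}z_l\quad(1\le j\le p),$$
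$$\sigma(z)_{p+j}=\max_{S:\bar F(S)\ge j}\ \min_{l\in S}z_l\quad(1\le j\le T-p).$$

Fix a permutation $\pi$, consider the closed cone $z_{\pi(1)}\ge\dots\ge z_{\pi(T)}$, and let $S_t=\{\pi(1),\dots,\pi(t)\}$. For $j\le p$, let $t$ be the first index with $F(S_t)=j$. Every set with $F(S)\ge j$ has an element outside $S_{t-1}$, so $\sigma(z)_j=z_{\pi(t)}$. The same reasoning applies to $\bar F$.

At each step $t$, exactly one of $F$ and $\bar F$ increases. Hence $\sigma$ acts on this cone as a fixed permutation, which gives property 1. Every segment splits into finitely many pieces, each within one cone, which gives property 2.

Finally, for the two-valued $z$ in the statement and $j\le p$, the output $\sigma(z)_j$ is $\eta$ if $j\le F(S)$ and $-\eta$ otherwise. ∎

**Proof of Theorem 6.** Put $k=\lfloor T/6000\rfloor$ and $n=\lfloor d/2\rfloor$, so that $k\le e^{n/8}$. A Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $\{\pm1\}^n$. We can therefore greedily choose $q_1,\dots,q_k\in\{\pm1\}^n$ with pairwise Hamming distances at least $n/4$.

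Independently for each neuron $l$, choose a function $\xi_l:\{\pm1\}^k\times[k]\to\{\pm1\}$ of one of two types, each with probability $1/2$:

- A label neuron has $\xi_l(y,i)=\psi_l(y)$, where $\psi_l$ is a uniformly random function into $\{\pm1\}$.
- An index neuron has $\xi_l(y,i)=\varepsilon_lq_i(h_l)$, where the sign $\varepsilon_l$ and the coordinate $h_l\in[n]$ are uniform and independent.

Let $S_{y,i}=\{l:\xi_l(y,i)=1\}$. At two distinct arguments, $\xi_l$ takes different values with probability at least $1/8$. Also, $\xi_l$ and $-\xi_l$ have the same law. So $l$ lies in a given set with probability $1/2$, and in two given sets with probability at most $7/16$.

By Hoeffding's inequality, each of the conditions
$$|S_{y,i}|\ge\frac{31T}{64},\qquad|S_{y,i}\cap S_{y',i'}|\le\frac{29T}{64}\quad\text{for }(y,i)\ne(y',i')$$
fails with probability at most $e^{-T/2048}$. There are at most $16^k<e^{T/2048}$ conditions, so we can fix a choice that satisfies all of them.

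Apply Lemma 10 to
$$F(S)=\max_{(y,i):\,y_i=1}|S\cap S_{y,i}|.$$
We have $F(S_{y,i})\ge31T/64$ if $y_i=1$, and $F(S_{y,i})\le29T/64$ if $y_i=-1$.

Take the points $x_{t,i}=\frac B{\sqrt2}(e_t,q_i/\sqrt n)$ for $t\in[n]$ and $i\in[k]$, padded with a zero if $d$ is odd. Given a labeling $(y^1,\dots,y^n)$, let row $l$ of $W$ be $R/\sqrt{nT}$ times
$$\big(\psi_l(y^1),\dots,\psi_l(y^n),\,0\big)\qquad\text{or}\qquad\big(0,\ \varepsilon_l\sqrt n\,e_{h_l}\big),$$
according to the type of the neuron. Then $\|W\|_F=R$ and $(Wx_{t,i})_l=\eta\,\xi_l(y^t,i)$, where $\eta=BR/\sqrt{2nT}$.

Let $v$ equal $r/\sqrt T$ on the first $p$ outputs and zero elsewhere. By Lemma 10,
$$\langle v,\sigma(Wx_{t,i})\rangle=\frac{r\eta}{\sqrt T}\big(2F(S_{y^t,i})-p\big).$$
Around the threshold $\frac{r\eta}{\sqrt T}\left(\frac{60T}{64}-p\right)$, this realizes the labeling with margin
$$\frac{r\eta\sqrt T}{32}\ge\frac{BRr}{32\sqrt d}.\qquad∎$$

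## 8 Discussion and Open Questions

The element-wise bound of Daniely and Granot extends to a profile exactly when its total precision is $\tilde O(L^2)$. This allows small blocks, large disjoint pooling windows and quickly decaying interactions. It excludes slowly decaying interactions, even when every single output is harmless. Theorem 6 adds that a Jacobian that is sparse and orthogonal wherever it exists gives no protection.

Three questions remain. First, our bounds differ by logarithmic factors, and we do not know whether the losses in Theorem 2 are needed. Second, for a general profile we determine the rate only when $m\gtrsim T\log T$. Corollary 5 covers smaller samples for power laws, and a formula for all profiles in that range would be of interest. Third, our lower bounds concern the worst activation in a profile, and the activations we build can have exponentially long descriptions. It is open whether efficiently computable activations attain $\kappa$ for every influence matrix.
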